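\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
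\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Law of the Risk of the Least Squares Minimum Norm Estimator\\ under an Arbitrary Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotic law of the bias and the variance of the minimum norm least squares estimator, with no assumption on the covariance, the parameter, or the dimension $d>n$. Existing sharp results approximate the risk by a deterministic formula. We show that there is a second regime, which contains every exponentially decaying spectrum, where the bias stays random as $n\to\infty$. In this regime we give the joint law of bias and variance explicitly, in terms of the hard edge process of random matrix theory. One spectral quantity decides which regime holds. The law is the same for all designs that satisfy a thin shell condition, including independent coordinates with four moments and log-concave designs. We also show that the usual formula always has the right order when it is evaluated at sample size $n+\frac12$, although at $n$ it can be wrong by an unbounded factor.
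\end{abstract}

\section{Introduction}

Many predictors fit noisy training data exactly and still predict well. The \textit{minimum norm least squares} (MNLS) estimator is the simplest case where one can hope to understand this completely, and its risk is known to depend strongly on the spectrum of the covariance \citep{BLLT,HMRT}. \citet{MN} showed that the bias can be much smaller than general bounds suggest when the leading eigenvalues are large and well separated. They asked which features of the covariance and of the parameter really determine the risk, and how the bias can be bounded from below.

Much has since been learned from \textit{deterministic equivalents}, which are formulas that approximate the bias and the variance up to a factor $1+o(1)$ \citep{CM,MS}. These theorems put conditions on the spectrum. They do not describe the MNLS estimator when the eigenvalues stay well separated all along the spectrum, as for $\lambda_j=2^{-j}$.

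We show that no theorem of that kind can describe such spectra, and we find what replaces it. For $\lambda_j=2^{-j}$, the variance divided by $n$ converges in law to a random variable that is not constant. This variable is built from the smallest singular values of a large square Gaussian matrix, although the problem has infinitely many features and no interpolation threshold. More generally, we obtain the asymptotic law of the risk for every sequence of covariances and parameters, and prove that it does not depend on the distribution of the design. Thus Gaussian universality holds for every spectrum, while concentration does not.

The model is described in Sections~\ref{sec:setup} and~\ref{sec:width}, earlier work in Section~\ref{sec:related}, and notation in Section~\ref{sec:notations}. Section~\ref{sec:main} states the two main theorems and Section~\ref{sec:discussion} discusses them. Section~\ref{sec:proofs} contains the proofs that concern the MNLS estimator. The facts that concern only the whitened design are in Appendix~\ref{sec:appendix}.

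\subsection{Set up and assumptions}\label{sec:setup}

We observe $n$ independent and identically distributed (i.i.d.) pairs $(X_i,Y_i)\in\R^d\times\R$ with
\[
Y_i=\theta^TX_i+\xi_i .
\]
The noise $\xi_i$ is independent of $X_i$, with mean $0$ and variance $\sigma^2>0$, and $\theta\neq0$. The vector $X_i$ is centred. Its covariance $\Sigma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and eigenvectors $u_1,u_2,\dots$, and we put $\theta_j=u_j^T\theta$. We take $n<d\le\infty$. When $d=\infty$, $\R^d$ means $\ell^2$ and $\Tr\Sigma<\infty$. The dimension, $\Sigma$, $\theta$, $\sigma$ and the law of $X_i$ may depend on $n$ in any way.

Let $\X$ be the matrix with rows $X_i$, and let $\X^\dagger$ be its pseudo-inverse. The MNLS estimator is $\hat\theta=\X^\dagger\bm Y$. Its risk is $R_{\X}=\E[\|\Sigma^{1/2}(\hat\theta-\theta)\|^2\mid\X]=B_{\X}^2+V_{\X}$, where the (squared) bias and the variance are
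\[
B_{\X}^2=\|\Sigma^{1/2}(I-\X^\dagger\X)\theta\|^2,\qquad V_{\X}=\sigma^2\|\Sigma^{1/2}\X^\dagger\|_{\F}^2 .
\]
Our only assumption is on the whitened vectors $Z_i=(u_j^TX_i/\sqrt{\lambda_j})_{j\le d}$.

\begin{assumption}[Thin shell]\label{ass:shell}
There is a constant $K$, independent of $n$, such that for every orthogonal projection $P$ of finite rank $r$,
\[
\E\big(\|PZ_i\|^2-r\big)^2\le Kr,\qquad \E\big(r-\|PZ_i\|^2\big)_+^4\le Kr^2 .
\]
\end{assumption}

This holds if, in some orthonormal basis, $Z_i$ has independent coordinates with bounded fourth moments. It is therefore weaker than both assumptions that \citet{MN} make on the design. It also holds for every log-concave design (Proposition~\ref{prop:forms}).

\subsection{Width of the spectrum and the two regimes}\label{sec:width}

\begin{definition}[Width]\label{def:width}
Put $N=n+\frac12$. Let $\kappa>0$ be the solution of $\sum_j\lambda_j/(\lambda_j+\kappa)=N$, and let $p_j=\lambda_j/(\lambda_j+\kappa)$ and $q_j=1-p_j$. The width of the spectrum at sample size $n$ is $v=\sum_jp_jq_j$. We also define
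\begin{equation}\label{eq:formula}
\sB=\frac Nv\sum_jq_j^2\lambda_j\theta_j^2,\qquad \sV=\sigma^2\,\frac{N-v}{v}.
\end{equation}
\end{definition}

With $n$ in place of $N$, \eqref{eq:formula} is the usual deterministic equivalent. One can think of $p_j$ as the extent to which the direction $u_j$ has been learned, so that $v$ counts the directions that are partly learned. A sum of independent Bernoulli$(p_j)$ variables has mean $N$ and variance $v$. Since this sum is an integer, we always have $v\ge\frac14$. The two regimes are $v\to\infty$ and $\sup_nv<\infty$, and every sequence of problems has a subsequence in one of them.

\begin{example}\label{ex:width}
Let $\Sigma$ be fixed, with $d=\infty$ and $\lambda_{j+1}/\lambda_j\to\rho$. If $\rho=1$, the number of eigenvalues in $[\kappa/2,2\kappa]$ diverges, so $v\to\infty$. If $\rho<1$, then $v\le\sum_j(\lambda_j/\kappa)\wedge(\kappa/\lambda_j)$ is bounded. For any sequence of covariances, $v\le d-N$ is also bounded at the interpolation threshold $d=n+O(1)$.
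\end{example}

\subsection{Related work}\label{sec:related}

\citet{BLLT} and \citet{TB} bound the risk up to constants when the tail of the spectrum has large effective rank. \citet{MN} give upper bounds for spike covariances, and bounds in terms of spectral gaps. \citet{HMRT} prove the deterministic equivalent when $d$ is proportional to $n$; see \citet{SD} for recent quantitative results on ridge regression under four moments. \citet{CM} prove it with a relative error and with no restriction on the dimension, for sub-Gaussian or convexly concentrated designs, under conditions on $\Sigma$ and $\theta$. \citet{MS} extend this to more general targets and kernel features, and \citet{Cheng} to other spectral filters. All these approximations are deterministic. For exponential decay, \citet{Mallinar} used the formula heuristically to predict that the risk diverges, and \citet{CLKB} proved a lower bound of order $n$ for independent sub-Gaussian features. We know of no earlier limit law or universality theorem for such spectra.

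The smallest singular values of a square Gaussian matrix were described by \citet{Edelman} and \citet{RR}. \citet{TV} proved that their law is universal for independent entries. Recent work on independent entries treats ratios of square matrices \citep{Vianna} and the extreme lower tail of the least singular value after multiplication by a deterministic matrix \citep{Haggblom}.

Our proofs borrow several ideas. Adding the samples one at a time while moving a regularization parameter is due to \citet{CM}. Projecting on the null space of most of the rows, and estimating an inverse by random sampling, are due to \citet{TV}. That a thin shell makes typical projections Gaussian goes back to \citet{Sudakov} and \citet{DF}. Splitting the design into a leading block and a remainder is standard in randomized linear algebra \citep{HMT}. The main new step is in Section~\ref{sec:transfer}. There we rewrite the normal equations as a perturbation of the identity whose Frobenius norm and inverse are controlled by $v$ alone, however badly conditioned $\Sigma$ is.

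\subsection{Notations}\label{sec:notations}

We write $\|\cdot\|$, $\|\cdot\|_{\F}$ and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm and the nuclear norm. Limits are taken as $n\to\infty$, possibly along a subsequence, and $\Rightarrow$ is convergence in law. We write $\eta_n\approx\eta_n'$ if $\E\phi(\eta_n)-\E\phi(\eta_n')\to0$ for every bounded Lipschitz $\phi$. For tight sequences this means that they have the same limits in law along every subsequence. Constants $C$ depend only on $K$ and on their subscripts. A standard Gaussian vector, sequence or matrix has i.i.d.\ $N(0,1)$ entries.

\section{Main results}\label{sec:main}

\subsection{Universality and order of the risk of the MNLS estimator}

We measure the bias and the variance on a logarithmic scale, so that the statements remain informative however small or large the risk is. Let
\[
\mathcal L_n=\Big(\log\frac{B_{\X}^2}{\sB},\ \log\frac{V_{\X}}{\sV}\Big),
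\]
and let $\mathcal L_n^{\mathrm{Gauss}}$ be the same vector for the design $X_i\sim N(0,\Sigma)$.

\begin{theorem}\label{thm:universal}
Under Assumption~\ref{ass:shell}, for every sequence $(d,\Sigma,\theta,\sigma)$, the vector $\mathcal L_n$ is finite with probability tending to one, and
\[
\mathcal L_n=O_{\PP}(1),\qquad \mathcal L_n\approx\mathcal L_n^{\mathrm{Gauss}} .
\]
\end{theorem}

\begin{remark}
Since the sequence is arbitrary, both conclusions are uniform over $d$, $\Sigma$, $\theta$, $\sigma$ and all designs with a given $K$. The first gives matching upper and lower bounds on the bias for each individual $\theta$, with no condition on effective ranks, spectral gaps or smoothness. In particular, for any deterministic $a_n>0$, we have $R_{\X}/a_n\to0$ in probability if and only if $(\sB+\sV)/a_n\to0$. The choice $a_n=\theta^T\Sigma\theta$ is the comparison with the null estimator studied by \citet{MN}.
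\end{remark}

\subsection{The law of the risk}

Let $s_1\le\dots\le s_n$ be the singular values of an $n\times n$ standard Gaussian matrix. The numbers $1/(\sqrt n\,s_i)$ converge jointly in law to a sequence $\omega_1\ge\omega_2\ge\dots>0$ with $\sum_i\omega_i^2<\infty$ almost surely (Proposition~\ref{prop:edge}). These are the inverse points of the real hard edge process. Put $\Omega=\diag(\omega_1,\omega_2,\dots)$. Let $g_j$ and $h_k$ be standard Gaussian sequences, independent of each other and of $\Omega$. For $j\le n<k\le d$, define Hilbert--Schmidt operators $G$ and $H$ by their columns, and $T$ by its entries:
\begin{equation}\label{eq:GHT}
G_{\cdot j}=\lambda_j^{-1/2}\,\Omega g_j,\qquad H_{\cdot k}=\lambda_k^{1/2}\,\Omega h_k,\qquad T_{jk}=(\lambda_k/\lambda_j)^{1/2}\,g_j^T\Omega h_k .
\end{equation}
With $\theta_{\le}=(\theta_j)_{j\le n}$ and $\theta_>=(\theta_k)_{k>n}$, set
\begin{equation}\label{eq:law}
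\cB=\big\|H(I+T^TT)^{-1}(\theta_>-T^T\theta_\le)\big\|^2,\qquad
\cV=\big\|\Omega-H(I+T^TT)^{-1}T^TG^T\big\|_{\F}^2 .
\end{equation}

\begin{theorem}\label{thm:law}
Suppose that Assumption~\ref{ass:shell} holds.
\begin{enumerate}
\item If $\sup_nv<\infty$, then
\[
\mathcal L_n\approx\Big(\log\frac{n\cB}{\sB},\ \log\frac{n\sigma^2\cV}{\sV}\Big).
\]
Moreover, there are no deterministic $c_n$ such that $B_{\X}^2/c_n\to1$ in probability, even along a subsequence.
\item If $v\to\infty$, then $\mathcal L_n\to(0,0)$ in probability.
\end{enumerate}
In particular, the bias has a deterministic equivalent if and only if $v\to\infty$.
\end{theorem}

\begin{remark}
The criterion does not involve $\theta$. The second item is the known formula, which we prove because Theorem~\ref{thm:universal} needs it with no condition on the spectrum. The first item is the main contribution.
\end{remark}

For a fixed covariance, \eqref{eq:law} has a limit. Given $0\le\rho<1$, define $G_\rho$, $H_\rho$ and $T_\rho$ by \eqref{eq:GHT} for all $j,k\ge1$, with $1/\lambda_j$ replaced by $\rho^j$ and $\lambda_k$ by $\rho^{k-1}$, where $0^0=1$.

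\begin{corollary}[Exponential decay]\label{cor:exp}
Suppose that Assumption~\ref{ass:shell} holds, that $d=\infty$, and that $\Sigma$ is fixed with $\lambda_{j+1}/\lambda_j\to\rho<1$. Then
\[
\frac{V_{\X}}{n\sigma^2}\Rightarrow\big\|\Omega-H_\rho(I+T_\rho^TT_\rho)^{-1}T_\rho^TG_\rho^T\big\|_{\F}^2 ,
\]
and the limit has unbounded support. If $\theta$ is fixed and $\theta^T\Sigma^{-1}\theta<\infty$, then jointly
\[
\frac{B_{\X}^2}{n\lambda_{n+1}^2\,\theta^T\Sigma^{-1}\theta}\Rightarrow\big\|H_\rho(I+T_\rho^TT_\rho)^{-1}H_\rho^Tg_0\big\|^2 ,
\]
where $g_0$ is a further independent standard Gaussian sequence. For $\rho=0$ the two limits are $\sum_i\omega_i^2$ and $\|\Omega h_1\|^2(g_0^T\Omega h_1)^2$.
\end{corollary}

\section{Discussion}\label{sec:discussion}

\subsection{General discussion}

When $v$ is bounded, the first $n$ principal directions are almost completely learned and the others are almost completely ignored, up to a bounded total. The estimator then resembles least squares on $n$ features with $n$ samples. An exponentially decaying spectrum therefore keeps the estimator at an interpolation threshold for every $n$, which is why the hard edge appears. The term $\Omega$ in \eqref{eq:law} is the contribution of this square problem. The terms with $T$ describe the exchanges between directions on the two sides of the index $n$. They are of the same order, and they carry the dependence on the spectrum.

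\subsection{The spike model}

Suppose that $d/n\to\infty$, and that all but a fixed number $m$ of the eigenvalues stay in a compact subset of $(0,\infty)$, the others being larger. Put $\tau=\sum_{j>m}\lambda_j$. Then $\kappa\sim\tau/n$ and $v\sim n$, so Theorem~\ref{thm:law} gives
\[
B_{\X}^2=(1+o_{\PP}(1))\Big\{\sum_{j\le m}\Big(\frac{\tau}{\tau+n\lambda_j}\Big)^2\lambda_j\theta_j^2+\sum_{j>m}\lambda_j\theta_j^2\Big\}.
\]
If $\tau/(n\lambda_j)\to c\in(0,\infty)$ and $\theta=u_j$, the bias is asymptotically a fraction $c^2/(1+c)^2$ of the risk of the null estimator. This is the lower bound that \citet[Section~3.4]{MN} expected, under their fourth moment assumption. Its order for sub-Gaussian designs is covered by \citet{TB}. The gaps between the spikes play no role.

\subsection{What if the formula is evaluated at $n$?}

As a function of $\log\kappa$, the sum $\sum_jp_j$ has derivative $-v$, and the logarithms of $v$, $\sum_jp_j^2$ and $\sum_jq_j^2\lambda_j\theta_j^2$ are $2$-Lipschitz. So the extra half sample changes \eqref{eq:formula} by a factor $1+o(1)$ when $v\to\infty$.

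It does matter otherwise. Take $\lambda_j=1/j!$ and $\theta=u_1$. At sample size $n$ the equation in Definition~\ref{def:width} gives $\kappa\sim\sqrt{\lambda_n\lambda_{n+1}}$ and $v\sim2/\sqrt n$. The usual formula then predicts a variance $\sigma^2n^{3/2}/2$ and a bias $n^{5/2}\lambda_{n+1}^2/2$. By Corollary~\ref{cor:exp}, the true orders in probability are $\sigma^2n$ and $n\lambda_{n+1}^2$.

\subsection{Ridge regression}

Append $m$ independent Gaussian features with variance $\lambda/m$ and coefficient $0$. For fixed $n$, as $m\to\infty$, the Gram matrix tends to $\X\X^T+\lambda I$ and the new features contribute nothing to the risk. So the bias and the variance tend to those of ridge regression with penalty $\lambda$. Theorem~\ref{thm:universal} allows $m$ to grow arbitrarily fast. Hence $(\log B_{\X}^2,\log V_{\X})$ is also universal for ridge regression, uniformly over $\lambda>0$, and including the case $d\le n$.

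\subsection{Further directions}

We obtain no rate of convergence. Our statements concern laws, and do not control $\E R_{\X}$, which is sensitive to rare, nearly singular designs. We prove that the bias is random whenever $v$ is bounded, but we prove this for the variance only in the setting of Corollary~\ref{cor:exp}. Finally, the eigenfunctions of a smooth kernel in fixed dimension need not satisfy Assumption~\ref{ass:shell}, and a different law should be expected for them.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

We work in the eigenbasis, so that $\Sigma=\Lambda=\diag(\lambda_j)$ and $\X=\Z\Lambda^{1/2}$. Write $\Z=[\Z_1,\Z_2]$, where $\Z_1$ is $n\times n$.

We say that a sequence of random matrices $M$, both of whose dimensions diverge, is \textit{asymptotically Cauchy} if, for every fixed $L$ and all deterministic sequences $U,U'$ of matrices with $L$ orthonormal columns,
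\[
U^TMU'\Rightarrow\Gamma_1\Gamma_2^{-1},
\]
where $\Gamma_1,\Gamma_2$ are independent $L\times L$ standard Gaussian matrices. Since the sequences $U,U'$ are arbitrary, the convergence is uniform over them. The following lemma is proved in Appendix~\ref{sec:cauchy}.

\begin{lemma}\label{lem:cauchy}
Suppose that Assumption~\ref{ass:shell} holds and that $d-n\to\infty$. Then $\Z_1$ is invertible with probability tending to one, and both $\Z_1^{-1}\Z_2$ and $(g_j^T\Omega h_k)_{j\le n<k\le d}$ are asymptotically Cauchy.
\end{lemma}

It is enough to prove the theorems for finite $d$. Indeed, if $d=\infty$, keep the first $d'$ coordinates and let $d'\to\infty$ with $n$ fixed. Then $v$, $\sB$ and $\sV$ converge, $\cB$ and $\cV$ converge almost surely, and $B_{\X}$ and $V_{\X}$ converge almost surely on the event that $\Z_1$ is invertible. So we may replace $d$ by a finite $d'$ that grows fast enough with $n$.

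\subsection{Adding the samples one at a time}\label{sec:recursion}

In this section one of $\theta$ and $\sigma$ may be zero. Let $\hat\theta_t$ be the MNLS estimator from the first $t$ samples, and let $P_t$ be the projection on the orthogonal complement of $X_1,\dots,X_t$. Put $A_t=\Lambda^{1/2}P_t\Lambda^{1/2}$ and $e_t=\Lambda^{1/2}(\theta-\hat\theta_t)$. As long as the samples are linearly independent, $\hat\theta_{t+1}-\hat\theta_t$ is a multiple of $P_tX_{t+1}$. With $z=Z_{t+1}$ and $\xi=\xi_{t+1}$, this gives
\begin{equation}\label{eq:update}
A_{t+1}=A_t-\frac{A_tzz^TA_t}{z^TA_tz},\qquad e_{t+1}=e_t-\frac{A_tz\,(z^Te_t+\xi)}{z^TA_tz}.
\end{equation}
Put $k=N-t$. Since $A_t$ has rank $d-t>k$, there is a unique $s_t>0$ such that $S_t=s_tA_t(I+s_tA_t)^{-1}$ has trace $k$. Dropping the index $t$, define
\[
f=(I-S)e,\quad \Phi=\E[ff^T\mid\X],\quad F=\Tr\Phi,\quad w=\Tr S(I-S),\quad r=\Tr S^2=k-w .
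\]
As for $v$, we have $w\ge\frac14$. The next lemma says that two quantities are nearly conserved:
\[
\cX_t=\frac{kF+\sigma^2r}{w},\qquad \cY_t=\frac{r}{kw}.
\]
Their initial values are $\cX_0=\sB+\sV$ and $\cY_0=1/v-1/N$. Note that $\sigma^2\cY_0=\sV/N$.

\begin{lemma}\label{lem:conserved}
Suppose that Assumption~\ref{ass:shell} holds.
\begin{enumerate}
\item Let $1\le J\le n$ and $0<\varepsilon\le1$. With probability at least $1-C\varepsilon^{-2}J^{-1/2}$, the first $n-J$ samples are linearly independent, and $\cX_{n-J}/\cX_0$ and $\cY_{n-J}/\cY_0$ lie in $[e^{-\varepsilon},e^\varepsilon]$.
\item If $v\to\infty$, then $R_{\X}/(\sB+\sV)\to1$ in probability.
\end{enumerate}
\end{lemma}

To prove it, we condition on $Z_1,\dots,Z_t$ and study one step. Put
\[
c=\Tr S^2(I-S),\qquad \mu=w\wedge r\ge c,\qquad \bar F=F+\sigma^2r/k,
\]
\[
m=z^TSz,\qquad x=\frac{z^TS(I-S)z}{m},\qquad y=\frac{z^TS^2(I-S)z}{m}.
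\]
The Cauchy--Schwarz inequality gives $0\le y\le x(1-x)$.

\paragraph{Decomposition of a step.}
We first add the sample and keep $s$ fixed, marking the result by $+$. The Sherman--Morrison formula turns \eqref{eq:update} into
\begin{equation}\label{eq:plus}
S^+=S-\frac{Szz^TS}{m},\qquad f^+=f-\frac{Sz\,(z^Tf+\xi)}{m}.
\end{equation}
Taking traces of the first three powers of $S^+$, we get
\begin{equation}\label{eq:traces}
\Tr S^+=k-1+x,\qquad w^+=w+x(1-x)-2y,\qquad c^+=c+x^2(1-x)+O(y).
\end{equation}
We then replace $s$ by $se^{-h}$, and increase $h$ from $0$ until the trace is $k-1$. Along this flow $\dot S=-S(I-S)$ and $\dot f=Sf$. Hence
\begin{equation}\label{eq:flow}
\begin{gathered}
\Tr\dot S=-w,\qquad \dot w=2c-w\in[-w,w],\qquad |\dot c|\le2c,\\
\dot F=2\Tr S\Phi\in[0,2F],\qquad |\ddot F|\le4F .
\end{gathered}
\end{equation}

\paragraph{Error terms.}
Only finitely many quadratic forms in $z$ appear below. Centre each of them, divide it by its conditional standard deviation if this is not zero, and let $\zeta$ be one plus the sum of the absolute values. Then $\E\zeta^2\le C$. By Proposition~\ref{prop:forms}, $|m-k|\le C\zeta\sqrt k$, and $|z^TQz|\le C\zeta\|Q\|_*$ for each of these forms. Call the step \textit{good} if $m\ge k/2$ and $\zeta\le c_0k^{3/4}$, where $c_0$ is a small constant. By the same proposition, a step fails to be good with probability at most $Ck^{-3/2}$.

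From now on the step is good. We write $\cN$ for any quantity of the form
\[
k^{-1}(z^TQz-\Tr Q)+O(\zeta^2k^{-3/2}),
\]
where $Q$ depends only on $Z_1,\dots,Z_t$ and $\|Q\|_*\le C$. For such $Q$ we have $z^TQz/m=\Tr Q/k+\cN$. Also, $\log(1+a+\cN)=a+\cN$ when $a=O(1/k)$.

\paragraph{Change of $w$ and $r$.}
We have $x=O(\zeta w/k)$ and $1-x=z^TS^2z/m=O(\zeta r/k)$. So by \eqref{eq:traces}, both $w^+-w$ and $c^+-c$ are $O(\zeta\mu/k)$. The flow stops when the integral of $w$ equals $x$, so \eqref{eq:flow} gives $h=(x/w)(1+O(\zeta/k))$. Integrating $\dot w=2c-w$, we obtain
\[
w_{t+1}-w=-x^2+2\Big(\frac{xc}{w}-y\Big)+O\Big(\frac{\mu\zeta^2}{k^2}\Big).
\]
Here $x/w=1/k+\cN$ and $y=c(1/k+\cN)$, so the middle term is $\mu\cN$. Next, $x-w/k=z^TQ_1z/m$, where
\[
Q_1=S(I-S)-\frac wkS=\frac rkS-S^2 .
\]
One of these expressions writes $Q_1$ as a difference of two matrices between $0$ and $I$ with trace $\mu$. Therefore
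\begin{equation}\label{eq:x}
x-w/k=\mu\cN\qquad\text{and}\qquad x-w/k=O(\zeta\sqrt\mu/k).
\end{equation}
It follows that $x^2=w^2/k^2+\mu\cN$, and $w_{t+1}-w=-w^2/k^2+\mu\cN$. Since $r=k-w$, we also get $r_{t+1}-r=-r(k+w)/k^2+\mu\cN$. Writing $\Delta$ for the change over the step,
\begin{equation}\label{eq:logw}
\Delta\log w=-\frac w{k^2}+\cN,\qquad \Delta\log\frac rk=-\frac w{k^2}+\cN .
\end{equation}

\paragraph{Change of $F$.}
By \eqref{eq:plus},
\[
F^+-F=-\frac{2z^T\Phi Sz}{m}+\frac{(z^T\Phi z+\sigma^2)(1-x)}{m}=O\Big(\frac{\zeta\bar F}{k}\Big).
\]
Expanding $(f^+)^TS^+f^+$ in the same way gives
\[
|\Tr S^+\Phi^+-\Tr S\Phi|\le\frac{2|z^T\Phi S^2z|+2z^TS\Phi Sz+3(z^T\Phi z+\sigma^2)(1-x)}{m}=O\Big(\frac{\zeta\bar F}{k}\Big).
\]
So by \eqref{eq:flow}, the flow adds $2(x/w)\Tr S\Phi+O(\zeta^2\bar F/k^2)$ to $F^+$. This cancels $-2z^T\Phi Sz/m$ up to $\bar F\cN$. By \eqref{eq:x}, $1-x=r/k+O(\zeta k^{-1/2})$, whence $z^T\Phi z\,(1-x)/m=F(r/k^2+\cN)$. Finally, $\sigma^2(1-x)/m=\sigma^2z^TS^2z/m^2=(\sigma^2r/k)(1/k+\cN)$. Altogether, $\Delta F=(F+\sigma^2)r/k^2+\bar F\cN$. Adding the change of $\sigma^2r/k$ from \eqref{eq:logw}, we find
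\begin{equation}\label{eq:logF}
\Delta\log\bar F=\frac r{k^2}+\cN .
\end{equation}

\paragraph{Proof of the first item.}
We have $\cX=k\bar F/w$, $\Delta\log k=-1/k+\cN$ and $r+w=k$. So \eqref{eq:logw} and \eqref{eq:logF} show that $\Delta\log\cX$ and $\Delta\log\cY$ are both of the form $\cN$. Sum over the steps with $k>J+1$, stopping at the first step that is not good. Such a step occurs with probability at most $CJ^{-1/2}$. The centred quadratic forms add up to a martingale with variance at most $C\sum_{k>J}k^{-2}\le C/J$. The remainders have total expectation at most $C\sum_{k>J}k^{-3/2}\le CJ^{-1/2}$. The claim follows from the inequalities of Chebyshev and Markov.

\paragraph{Proof of the second item.}
Fix $J$ and $\varepsilon$, put $t=n-J$, and work on the event of the first item. Since $\cY_0\to0$, we have $r\le k^2\cY_t\to0$. Hence $\|S_t\|\to0$ and $w/k\to1$. Let $R_t=\E[\|e_t\|^2\mid\X]$. Then $R_t=(1+o(1))F$ and $\sigma^2r/w=k\sigma^2\cY_t=o(\sV)$, so $R_t=(1+o(1))\cX_t$. Moreover $s_tA_t=S_t(I-S_t)^{-1}$, so $\Tr A_t^2/(\Tr A_t)^2=O(\cY_0)$.

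This last bound persists during the remaining $J$ steps, because $0\preceq A_{t+1}\preceq A_t$ and $\Tr A_{t+1}\ge\Tr A_t-\|A_t\|$. In each of these steps, $z^TA_tz\ge\frac12\Tr A_t$ with probability tending to one, by Proposition~\ref{prop:forms}. So \eqref{eq:update} gives
\[
\E[\|e_{t+1}-e_t\|^2\mid\X]=O_{\PP}\big((R_t+\sigma^2)\cY_0\big)=o_{\PP}(\cX_0).
\]
Thus $R_{\X}=\cX_{n-J}+o_{\PP}(\cX_0)$. Let $J\to\infty$, and then $\varepsilon\to0$. \qed

\subsection{Law of the risk when the width is bounded}\label{sec:transfer}

This section proves the following lemma. Constants may now depend on $\sup_nv$.

\begin{lemma}\label{lem:transfer}
Suppose that Assumption~\ref{ass:shell} holds and that $\sup_nv<\infty$. Then $(B_{\X}^2/\sB,\,V_{\X}/\sV)$ is tight, and
\[
(B_{\X}^2/\sB,\ V_{\X}/\sV)\approx(n\cB/\sB,\ n\sigma^2\cV/\sV).
\]
\end{lemma}

\paragraph{A common form for the bias and the variance.}
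Append to $\Z_2$ an independent $n\times n$ standard Gaussian matrix $\Xi$. For the new coordinates $d<j\le d+n$, put $\lambda_j=p_j=0$ and $q_j=1$. The enlarged rows satisfy Assumption~\ref{ass:shell}, by Proposition~\ref{prop:forms}. So we may assume that $\Z_1$ is invertible, and $M=\Z_1^{-1}\Z_2$ is asymptotically Cauchy by Lemma~\ref{lem:cauchy}. For a vector or a matrix $\beta$ with $d+n$ rows, let
\[
\alpha=(\Z\Lambda\Z^T)^{-1}\Z\beta,\qquad e=\beta-\Lambda\Z^T\alpha,\qquad b=\diag(q_j)\,\beta .
\]
Rescale $\theta$ so that $\sum_jq_j^2\lambda_j\theta_j^2=1$, and take $\sigma=1$. This does not change the ratios in the lemma, and now $\sB/n$ and $\sV/n$ are bounded above and below. We use two choices of $\beta$, both with $\|b\|_{\F}=1$.
\begin{itemize}
\item If $\beta=(\Lambda^{1/2}\theta,0)$, the first $d$ rows of $e$ have squared norm $B_{\X}^2$.
\item If $\beta=n^{-1/2}[0,I_n]^T$, they form the matrix $-n^{-1/2}\Sigma^{1/2}\X^\dagger\Xi$. Its squared Frobenius norm is $(1+o_{\PP}(1))V_{\X}$, by Chebyshev's inequality given $\X$.
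\end{itemize}

\paragraph{An equation with a weight of bounded trace.}
Let the subscripts $1$ and $2$ refer to the first $n$ rows and to the other rows. Let $\bm p$ and $\bm q$ be the diagonal matrices with entries $p_j$ and $q_j$, and put $\gamma=\kappa\Z_1^T\alpha$. Since $\Z e=0$, we have $e_1=-Me_2$. Since $q_j\lambda_j=\kappa p_j$, the definition of $e$ gives
\begin{equation}\label{eq:normal}
\bm q_1(\beta_1+Me_2)=\bm p_1\gamma,\qquad \bm q_2(\beta_2-e_2)=\bm p_2M^T\gamma .
\end{equation}
Define
\[
u=\begin{pmatrix}\gamma\\e_2\end{pmatrix},\quad
W=\begin{pmatrix}\bm q_1&0\\0&\bm p_2\end{pmatrix},\quad
\cM=\begin{pmatrix}0&M\\-M^T&0\end{pmatrix},\quad
\cK=I-W-W^{1/2}\cM W^{1/2}.
\]
Then \eqref{eq:normal} reads $u=b+W(I+\cM)u$. When $\cK$ is invertible, its unique solution is
\begin{equation}\label{eq:u}
u=b+W^{1/2}\cK^{-1}W^{1/2}(I+\cM)b .
\end{equation}
The point of this form is that $\Tr W$ is bounded. Indeed, $\Tr\bm p_2=\Tr\bm q_1+\frac12$ by the definition of $\kappa$, and $p_n+q_{n+1}\ge1$. So $v\ge p_n\Tr\bm q_1+q_{n+1}\Tr\bm p_2\ge\Tr\bm q_1$, and $\Tr W\le2v+\frac12$.

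Let $D$ be $n^{-1/2}$ times the projection on the first $n$ coordinates. Then $\|D\|_{\F}=1$, and $\|e_1\|_{\F}^2/n$ equals
\[
\mathcal E(M,b)=\|D\cM u\|_{\F}^2 .
\]
In the next three paragraphs, $M$ is any asymptotically Cauchy sequence of the right size, and $u$ and $\mathcal E$ are defined from it by these formulas.

\paragraph{Bound on weighted norms.}
Let $A$ and $A'$ be deterministic with bounded Frobenius norms, and let $\eta,\eta'$ be independent standard Gaussian vectors. The norms of $A^T\eta$ and $A'\eta'$ are tight, so conditioning on $\eta,\eta'$ shows that $\eta^TA\cM A'\eta'$ is tight. Given $M$, the modulus of this variable is at least $\frac12\|A\cM A'\|_{\F}$ with probability at least $\frac1{16}$, by the Paley--Zygmund inequality. Hence
\begin{equation}\label{eq:HS}
\|A\cM A'\|_{\F}=O_{\PP}(1).
\end{equation}

\paragraph{Bound on the inverse.}
Let $\mathcal S=\mathcal S_1\cup\mathcal S_2$ be a random set of coordinates that contains each $j$ independently with probability $W_{jj}$. Expanding the determinant in principal minors of $\cM$ gives
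\[
\det\cK=\E_{\mathcal S}\big[\mathbf 1\{|\mathcal S_1|=|\mathcal S_2|\}\,(\det M_{\mathcal S_1\mathcal S_2})^2\big],
\]
where the empty determinant is $1$.

The variable $n+|\mathcal S_2|-|\mathcal S_1|$ is a sum of independent Bernoulli$(p_j)$ variables. So $|\mathcal S_2|-|\mathcal S_1|$ has a unimodal law with mean $\frac12$ and variance $v$. Its mass at $0$ is bounded below. Otherwise a subsequence would converge to a unimodal law on the integers with mean $\frac12$ and no mass at $0$. Such a law would be carried by the positive or by the negative integers, which is impossible. As $\E|\mathcal S|=\Tr W$ is bounded, there are constants $L$ and $c_1>0$ such that the event $|\mathcal S_1|=|\mathcal S_2|\le L$ has probability at least $c_1$.

Fix $\varepsilon>0$. The matrix $\Gamma_1\Gamma_2^{-1}$ is almost surely invertible. So there is $\delta>0$ such that, for large $n$, every minor of $M$ of order at most $L$ has square at least $\delta$ with probability at least $1-\varepsilon$. By Fubini's theorem and Markov's inequality, $\det\cK\ge c_1\delta/2$ with probability at least $1-2\varepsilon$.

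Since $\cM$ is antisymmetric, $\Tr(\cK^T\cK-I)\le\|W^{1/2}\cM W^{1/2}\|_{\F}^2$. Apply $t\le e^{t-1}$ to all the eigenvalues of $\cK^T\cK$ except the smallest. This gives
\[
(\det\cK)^2\le\|\cK^{-1}\|^{-2}\exp\big(1+\|W^{1/2}\cM W^{1/2}\|_{\F}^2\big).
\]
With \eqref{eq:HS}, we conclude that $\|\cK\|$ and $\|\cK^{-1}\|$ are tight. By \eqref{eq:u} and \eqref{eq:HS}, so are $\|u\|_{\F}$ and $\mathcal E(M,b)$. In particular $\|e_2\|_{\F}^2/n\to0$ in probability. So $B_{\X}^2/n$ and $V_{\X}/n$ equal $\mathcal E(\Z_1^{-1}\Z_2,b)+o_{\PP}(1)$, for the two choices of $b$.

\paragraph{Reduction to finitely many entries.}
We claim that $\mathcal E(M,b)\approx\mathcal E(M',b)$, jointly for the two choices of $b$, whenever $M$ and $M'$ are asymptotically Cauchy.

On the event that $\|\cK\|$ and $\|\cK^{-1}\|$ are below a given constant, $\cK^{-1}$ is approximated in operator norm, to any given accuracy, by $\pi(\cK^T\cK)\cK^T$ for a fixed polynomial $\pi$. By \eqref{eq:HS}, we may make this substitution in \eqref{eq:u}. In the resulting expansion of $\mathcal E$, each occurrence of $\cM$ has its own factor $D$, $W^{1/2}$, $b$ or $b^T$ on each side. So $\mathcal E$ becomes a fixed linear combination of terms
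\[
\Tr(N_1\cdots N_\ell),\qquad \ell\ge2,\qquad N_i=A_i\cM A_i',
\]
where the $A_i$ and $A_i'$ are deterministic with bounded Frobenius norms.

Let $\eta_1,\dots,\eta_\ell$ be independent standard Gaussian vectors, and put $\eta_{\ell+1}=\eta_1$. Given $M$, the product $\prod_i\eta_i^TN_i\eta_{i+1}$ has mean $\Tr(N_1\cdots N_\ell)$. Since $\ell\ge2$, H\"older's inequality bounds its second moment by $C_\ell\prod_i\|N_i\|_{\F}^2$. By \eqref{eq:HS}, an average of a large fixed number of independent copies of this product approximates the trace in probability, uniformly for large $n$.

Now condition on all the Gaussian vectors, on the likely event that the vectors $A_i^T\eta_i$ and $A_i'\eta_{i+1}$ have bounded norms. The averages are then polynomials, with bounded degrees and coefficients, in the entries of one matrix $U^TMU'$ of fixed size. The polynomials and $U,U'$ are the same for $M$ and for $M'$. This proves the claim.

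\paragraph{Identification of the law.}
By Lemma~\ref{lem:cauchy}, we may now take $M=(g_j^T\Omega h_k)_{j\le n<k\le d+n}$. Let $\tilde H$ have columns $\Omega h_k$ for $n<k\le d+n$. Given $\tilde H$, the rows of $M$ are i.i.d.\ Gaussian with covariance $\tilde H^T\tilde H$. For $A,A'$ as in \eqref{eq:HS}, the norms $\|\tilde HA\|_{\F}$ and $\|\tilde HA'\|_{\F}$ are tight. Therefore
\[
A^T\big(n^{-1}M^TM-\tilde H^T\tilde H\big)A'
\]
has Frobenius norm $O_{\PP}(n^{-1/2})$, and its trace is $O_{\PP}(n^{-1/2})$ when $A=A'$. By \eqref{eq:u}, $e_2=b_2+\bm p_2^{1/2}a$ with $\|a\|_{\F}$ tight. Taking $A,A'\in\{b_2,\bm p_2^{1/2}\}$, we get
\[
\mathcal E(M,b)=n^{-1}\|Me_2\|_{\F}^2=\|\tilde He_2\|_{\F}^2+o_{\PP}(1).
\]

It remains to solve \eqref{eq:normal}. On the new coordinates, $e$ equals $\beta$. On the coordinates $n<k\le d$, write $e_k=\lambda_k^{1/2}\psi_k$, and eliminate $\gamma$. For the first choice of $\beta$ this gives $(I+T^TT)\psi=\theta_>-T^T\theta_\le$, so that $\|\tilde He_2\|^2=\|H\psi\|^2=\cB$. For the second choice, the column that belongs to the new coordinate $k$ satisfies $(I+T^TT)\psi=-n^{-1/2}T^TG^Th_k$. Hence
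\[
\|\tilde He_2\|_{\F}^2=\frac1n\sum_{k=d+1}^{d+n}\big\|\big(\Omega-H(I+T^TT)^{-1}T^TG^T\big)h_k\big\|^2=(1+o_{\PP}(1))\,\cV ,
\]
because these $h_k$ are independent of $\Omega$, $G$, $H$ and $T$. \qed

\subsection{Lower bounds for Gaussian designs}

The next lemma shows that the limits in Lemma~\ref{lem:transfer} have no mass at zero, and that the limit of the bias is not constant.

\begin{lemma}\label{lem:lower}
Suppose that the design is Gaussian and that $\sup_nv<\infty$.
\begin{enumerate}
\item The ratios $\sB/B_{\X}^2$ and $\sV/V_{\X}$ are tight.
\item There are no deterministic $c_n$ such that $B_{\X}^2/c_n\to1$ in probability.
\end{enumerate}
\end{lemma}

\paragraph{Proof of the first item.}
We use Section~\ref{sec:recursion}, once with $\sigma=0$ and once with $\theta=0$. Fix $J$. With probability at least $1-CJ^{-1/2}$, we have $\cX_{n-J}\ge\cX_0/3$. At that time
\[
kF=w\cX_{n-J}-\sigma^2r\ge\cX_0/12-\sigma^2k,
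\]
and $\sigma^2=O(\cX_0/n)$. So $F_{n-J}\ge\cX_0/(20J)$ for large $n$.

Each remaining step starts with $k\ge\frac32$. By \eqref{eq:plus}, $m^2F^+$ is at least $\E[\|mf-Szz^Tf\|^2\mid\X]$, which is a polynomial of degree four in $z$. By Jensen's inequality, its mean over $z$ is at least $\E[\|(kI-S)f\|^2\mid\X]\ge F/4$. Proposition~\ref{prop:CW} and $\E m=k$ show that $F/F^+$ is tight. The flow \eqref{eq:flow} only increases $F$, and $R_{\X}\ge F_n$. So $F_{n-J}/R_{\X}$ is tight. As $J$ is arbitrary, $\cX_0/R_{\X}$ is tight.

\paragraph{Proof of the second item.}
We show that the last sample alone has an effect of order one. Write $A=A_{n-1}$ and $z=Z_n$. The matrix $\Theta=(\X^\dagger)^T\Sigma\X^\dagger$ has an orthogonally invariant law, and $n/\Tr\Theta$ is tight by the first item. So $\Theta_{nn}$ has the law of $\eta^T\Theta\eta/\|\eta\|^2$ for an independent standard Gaussian $\eta$, and $1/\Theta_{nn}$ is tight by Proposition~\ref{prop:CW}. By \eqref{eq:update} and the same proposition,
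\[
\Theta_{nn}=\frac{z^TA^2z}{(z^TAz)^2}=O_{\PP}\Big(\frac{\Tr A^2}{(\Tr A)^2}\Big).
\]
Hence there is $\delta>0$ such that $\Tr A^2\ge\delta(\Tr A)^2$ with probability at least $\frac12$, for large $n$.

Now take $\sigma=0$ and $e=e_{n-1}$, and put $Q=z^TAz$ and $\mathcal P=\|Qe-(z^Te)Az\|^2$. Then $B_{\X}^2=\mathcal P/Q^2$. Suppose that $B_{\X}^2/c_n\to1$. By choosing values of the first $n-1$ samples and rescaling, we obtain deterministic sequences $A$, $e$ and $c>0$ with
\[
\Tr A=\|e\|=1,\qquad \Tr A^2\ge\delta,\qquad \mathcal P-cQ^2=o_{\PP}(c).
\]
By Proposition~\ref{prop:CW}, $\mathcal P-cQ^2$ is $o(c)$ in $L^2$ as well.

Write $z=te+\eta$ with $\eta\perp e$. In the decomposition $\R e\oplus e^\perp$, let $A=\left(\begin{smallmatrix}a&b^T\\b&A_0\end{smallmatrix}\right)$, and put $\tau=\Tr A_0=1-a$. Then
\[
Q=at^2+2t\,b^T\eta+\eta^TA_0\eta,\qquad \mathcal P=(t\,b^T\eta+\eta^TA_0\eta)^2+t^2\|tb+A_0\eta\|^2 .
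\]
The coefficient of each power of $t$ in $\mathcal P-cQ^2$ is $o(c)$ in $L^2$. For the powers $0$, $1$, $4$ and $2$, this shows that the following numbers are all $o(c)$:
\[
(1-c)\tau^2,\qquad (1-2c)\|b\|\tau,\qquad \|b\|^2-ca^2,\qquad \|b\|^2+\Tr A_0^2-c\,(4\|b\|^2+2a\tau).
\]
Suppose that $\tau\to0$ along a subsequence. Then $\|b\|^2\le a\tau\to0$, and the fourth relation gives $\|b\|^2=o(c)$. The third gives $a\to0$, which contradicts $a=1-\tau$. So $\tau$ is bounded below. The four relations now give, in turn, $c\to1$, $\|b\|\to0$, $a\to0$ and $\Tr A_0^2\to0$. This contradicts $\Tr A^2\ge\delta$. \qed

\subsection{Summary of the proofs of the main results}

\paragraph{Theorems~\ref{thm:universal} and~\ref{thm:law}.}
By passing to subsequences, we may assume that $v\to\infty$ or that $v$ is bounded. In the first case, apply the second item of Lemma~\ref{lem:conserved} with $\sigma=0$ and with $\theta=0$. This gives $\mathcal L_n\to(0,0)$ for every design that satisfies Assumption~\ref{ass:shell}, including the Gaussian one.

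In the second case, Lemma~\ref{lem:transfer} shows that $(B_{\X}^2/\sB,V_{\X}/\sV)$ is tight and identifies its limits, which do not depend on the design. By Lemma~\ref{lem:lower}, these limits are carried by $(0,\infty)^2$, so we may take logarithms. If $B_{\X}^2/c_n\to1$ along a subsequence, then $\log(c_n/\sB)$ is bounded along it, and the same convergence holds for the Gaussian design. Lemma~\ref{lem:lower} excludes this. \qed

\paragraph{Corollary~\ref{cor:exp}.}
By Example~\ref{ex:width}, the first item of Theorem~\ref{thm:law} applies. The sequences $(\lambda_{n+1}/\lambda_{n+1-j})_{1\le j\le n}$ and $(\lambda_{n+k}/\lambda_{n+1})_{k\ge1}$ converge in $\ell^1$ to $(\rho^j)$ and $(\rho^{k-1})$. After relabelling the Gaussian sequences, $\lambda_{n+1}^{1/2}G$, $\lambda_{n+1}^{-1/2}H$ and $T$ therefore converge in probability, in Frobenius norm, to $G_\rho$, $H_\rho$ and $T_\rho$. This gives the limit of $\cV$.

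For the bias, $\|\theta_>\|^2/\lambda_{n+1}\le\sum_{k>n}\theta_k^2/\lambda_k\to0$. In the original labelling, $T^T\theta_\le=H^T\bar g$ with $\bar g=\sum_{j\le n}\theta_j\lambda_j^{-1/2}g_j$. The terms $j>n/2$ of $\bar g$ and the rows $j\le n/2$ of $T$ are negligible. So $\bar g$ may be replaced by $(\theta^T\Sigma^{-1}\theta)^{1/2}g_0$, which gives the limit of $\cB/\lambda_{n+1}^2$.

Finally, $\|(I+T_\rho^TT_\rho)^{-1}T_\rho^T\|\le\frac12$. So the $(1,1)$ entry of the operator in the limit of the variance is at least
\[
\omega_1-\tfrac12\,\omega_1^2\Big(\sum_j\rho^jg_{j,1}^2\Big)^{1/2}\Big(\sum_k\rho^{k-1}h_{k,1}^2\Big)^{1/2}.
\]
The two sums are independent of $\omega_1$ and are arbitrarily small with positive probability. Since $\omega_1$ has unbounded support, so does the limit. \qed

\appendix

\section{Asymptotics of the null space of the whitened design}\label{sec:appendix}

\subsection{Preliminaries}

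Let $z$ be a copy of $Z_i$, independent of the sample.

\begin{proposition}\label{prop:forms}
Under Assumption~\ref{ass:shell}, the following hold.
\begin{enumerate}
\item If $0\preceq S\preceq I$, then $\|z^TSz-\Tr S\|_{L^2}$ and $\|(\Tr S-z^TSz)_+\|_{L^4}$ are at most $C\sqrt{\Tr S}$. In particular, $\PP(z^TSz<\frac12\Tr S)\le C(\Tr S)^{-2}$.
\item For every matrix $Q$, $\|z^TQz\|_{L^2}\le C\|Q\|_*$.
\item If $Q$ is symmetric, with trace $0$ and rank at most $i$, then $\E(z^TQz)^2\le C\log(ei)\|Q\|_{\F}^2$.
\item The assumption is preserved, with a constant that depends only on $K$, by projecting on a subspace and by appending independent standard Gaussian coordinates.
\end{enumerate}
The assumption holds for independent coordinates with bounded fourth moments, and for log-concave laws.
\end{proposition}

\begin{proof}
For the first item, write $S=\int_0^1\mathbf 1\{S>t\}\,dt$ and use the inequalities of Minkowski and Jensen. The second follows from the singular value decomposition of $Q$, since $\E(z^Ta)^4\le K+1$ for unit vectors $a$. For the third, let $a_1\ge a_2\ge\dots$ be the positive eigenvalues of $Q$. The same integral representation bounds the standard deviation of the corresponding part of $z^TQz$ by $\sqrt K\sum_{l\le i}a_l/\sqrt l$. Apply the Cauchy--Schwarz inequality, and treat the negative part in the same way. In the fourth item only the second claim needs an argument. Split $P$ into blocks. The first item handles the diagonal blocks. If $\eta$ is the appended vector, the second item gives $\E(z^TP_{12}\eta)^4=3\E(z^TP_{12}P_{12}^Tz)^2\le Cr^2$.

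For independent coordinates, the variance bound is a direct computation. The diagonal part $\sum_jP_{jj}z_j^2$ has a sub-Gaussian lower tail on the scale $\sqrt r$, by $e^{-t}\le1-t+t^2/2$ for $t\ge0$. The off-diagonal part has $L^4$ norm at most $C\|P\|_{\F}$, by two applications of Burkholder's inequality. For log-concave laws, \citet{KL} prove that $\mathrm{Var}\|y\|^2\le Cr$ for every isotropic log-concave $y$ in $\R^r$, and this applies to $Pz$. The $L^4$ norm of a quadratic polynomial of a log-concave vector is at most a universal multiple of its $L^2$ norm \citep{CW}, which gives the second bound.
\end{proof}

\subsection{On the behaviour of projections on the null space}

Fix $L\ge1$ and suppose that $d=n+L$. For $L\le j\le d$, let $E_j$ be the null space of the first $d-j$ rows of $\Z$, and let $\Pi_j$ be the projection on $E_j$. We write $\E_z$ for the expectation over $z$ alone.

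\begin{lemma}\label{lem:gauss}
Let $j=\lfloor\log n\rfloor$ and $\eta\sim N(0,1)$. Under Assumption~\ref{ass:shell}, for every bounded continuous $\phi$,
\[
\sup_{\nu\in E_j,\ \|\nu\|=1}\big|\E_z\phi(z^T\nu)-\E\phi(\eta)\big|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
Let $z'$ be the row that leads from $E_i$ to $E_{i-1}$. Call this step good if $\|\Pi_iz'\|^2\ge i/2$, and then put $a=\Pi_iz'/\|\Pi_iz'\|$. Let $\mathcal G$ be the event that all the steps with $i>j$ are good. Then $\PP(\mathcal G)\ge1-C/j$, and $\dim E_i=i$ after good steps. Condition on the earlier rows. For symmetric $Q$ on $E_i$, Proposition~\ref{prop:forms} and the Cauchy--Schwarz inequality give
\begin{align}
\E[a^TQa;\,\text{good}]&=\frac{\Tr Q}{i}\big(1+O(i^{-1/2})\big)&&\text{if }Q\succeq0,\label{eq:first}\\
\E[(a^TQa)^2;\,\text{good}]&\le\frac{C\log(ei)}{i^2}\|Q\|_{\F}^2&&\text{if }\Tr Q=0.\label{eq:second}
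\end{align}

\emph{Traceless tensors.} Let $\mathsf T$ be a symmetric tensor of order $m\ge1$. Let $\Psi_i(\mathsf T)$ be the squared norm of the traceless part of its restriction to $E_i$. This is the squared distance from the restriction to the tensors whose polynomial is divisible by $\|x\|^2$. Such tensors restrict to tensors of the same kind. So, in order to bound $\Psi_{i-1}$ by $\Psi_i$, we may assume that $\mathsf T$ is a traceless tensor on $E_i$. The restriction to $E_{i-1}$ applies $I-aa^T$ to each index. Bonferroni's inequality for these commuting projections gives
\[
\Psi_{i-1}(\mathsf T)\le\|\mathsf T\|^2-m\|\mathsf T(a)\|^2+\binom m2\|\mathsf T(a,a)\|^2 .
\]
Here $\|\mathsf T(a)\|^2$ is a nonnegative quadratic form in $a$ with trace $\|\mathsf T\|^2$, and each entry of $\mathsf T(a,a)$ is a quadratic form with trace $0$. By \eqref{eq:first} and \eqref{eq:second},
\[
\E[\Psi_{i-1}(\mathsf T);\,\text{good}]\le\big(1-m/i+C_mi^{-3/2}\big)\Psi_i(\mathsf T).
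\]
Iterating, we get $\E[\Psi_j(\mathsf T);\mathcal G]\le C_m(j/d)^m\|\mathsf T\|^2$ for every deterministic $\mathsf T$.

Put $\tilde z=z\mathbf 1\{\|z\|^2\le2d\}$, so that $\PP(\tilde z\ne z)\le K/d$, and let $\mathsf T_m=\E\tilde z^{\otimes m}$. With an independent copy $\tilde z'$, we have $\|\mathsf T_m\|^2=\E(\tilde z^T\tilde z')^m\le(2d)^{m-1}\sqrt d$. Therefore
\begin{equation}\label{eq:harmonic}
\E[\Psi_j(\mathsf T_m);\mathcal G]\le C_mj^md^{-1/2}\to0 .
\end{equation}

\emph{Norms.} For fixed $x$, a step multiplies $\|\Pi_ix\|^{2m}$ by $(1-t)^m\le1-mt+m^2t^2$, where $t$ is the squared cosine between $a$ and $\Pi_ix$. We have $\E[t^2;\text{good}]\le C/i^2$. With \eqref{eq:first}, the same iteration gives $\E[\|\Pi_jx\|^{2m};\mathcal G]\le C_m(j/d)^m\|x\|^{2m}$. So all the moments of $\varrho=\|\Pi_j\tilde z\|^2/j$ are bounded on $\mathcal G$. By Assumption~\ref{ass:shell}, $\varrho\to1$ in probability. Hence, for every $m$,
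\begin{equation}\label{eq:radius}
\E[|\varrho-1|^m;\mathcal G]\to0 .
\end{equation}

\emph{Conclusion.} By \eqref{eq:harmonic} and \eqref{eq:radius}, it is enough to consider a deterministic sequence of subspaces $E_j$ of dimension $j$ with $\Psi_j(\mathsf T_m)\to0$ and $\E_z|\varrho-1|^m\to0$ for every $m$, and any sequence of unit vectors $\nu\in E_j$. Taking the Laplacian shows that the polynomial
\[
\mathcal H_m(x)=\sum_{l\le m/2}\frac{(-1)^l\,m!}{2^l\,l!\,(m-2l)!}\,\frac{(x^T\nu)^{m-2l}\|x\|^{2l}}{\prod_{i=1}^l(j+2m-2-2i)}
\]
is harmonic on $E_j$. Its tensor is the traceless part of $\nu^{\otimes m}$, and has norm at most $1$. So
\[
|\E_z\mathcal H_m(\Pi_j\tilde z)|\le\Psi_j(\mathsf T_m)^{1/2}\to0 .
\]
For even $m$, Young's inequality gives $\mathcal H_m(\Pi_j\tilde z)\ge\frac12(\tilde z^T\nu)^m-C_m\varrho^{m/2}$. Thus all the moments of $\tilde z^T\nu$ are bounded. We may then replace each ratio $\|\Pi_j\tilde z\|^2/(j+2m-2-2i)$ by $1$, which turns $\mathcal H_m$ into the $m$-th Hermite polynomial of $\tilde z^T\nu$. Its mean tends to $0$ for every $m\ge1$. So all the moments of $\tilde z^T\nu$ tend to the Gaussian ones, and $z^T\nu\Rightarrow N(0,1)$.
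\end{proof}

\subsection{On the behaviour of $\Z_1^{-1}\Z_2$}\label{sec:cauchy}

We now prove Lemma~\ref{lem:cauchy}. The argument uses Lemma~\ref{lem:conserved} for finite $d$, whose proof relied only on Proposition~\ref{prop:forms}.

\paragraph{The design.}
Replacing $\Z_2$ by $\Z_2U'$, we may assume that $d=n+L$ and $U'=I_L$. Fix $J$ and put $j=J+L$. Apply Section~\ref{sec:recursion} with $\Lambda=I$ and $\sigma=0$. At time $t$ we have $S_t=k\Pi_{d-t}/(d-t)$ and $e_t=\Pi_{d-t}\theta$, so that
\[
\cX_t=\Big(L-\frac12\Big)\frac{\|\Pi_{d-t}\theta\|^2}{d-t}.
\]
Let the columns of $O$ be an orthonormal basis of $E_j$, and put $\mathsf A=\sqrt{d/j}\,\diag(U,I_L)^TO$. By Lemma~\ref{lem:conserved} and polarization, with probability at least $1-C_L\varepsilon^{-2}J^{-1/2}$ we have
\[
\dim E_j=j\qquad\text{and}\qquad\|\mathsf A\mathsf A^T-I_{2L}\|\le\varepsilon .
\]

Condition on the first $n-J$ rows, on this event. For large $n$, $E_j\subset E_{\lfloor\log n\rfloor}$. By Lemma~\ref{lem:gauss} and the Cram\'er--Wold device, the conditional law of the last $J$ rows multiplied by $O$ converges, in probability, to that of a $J\times j$ standard Gaussian matrix. So the null space of $\Z$ is the image by $O$ of a subspace that converges in law to the range of a $j\times L$ standard Gaussian matrix $\Gamma$.

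Suppose that the null space of $\Z$ is the range of $O\Gamma$, and let $\Gamma_1$ and $\Gamma_2$ be the upper and lower $L\times L$ blocks of $\mathsf A\Gamma$. If $\Gamma_2$ is invertible, no nonzero null vector has its last $L$ coordinates equal to zero. Then $\Z_1$ is invertible and $U^T\Z_1^{-1}\Z_2=-\Gamma_1\Gamma_2^{-1}$. For $\varepsilon<1$, this is an almost surely continuous function of $\mathsf A$, which lies in a compact set, and of the range of $\Gamma$. The columns of $\mathsf A\Gamma$ are i.i.d.\ $N(0,\mathsf A\mathsf A^T)$. Letting $n\to\infty$, then $J\to\infty$, then $\varepsilon\to0$ proves the claims about $\Z$.

\paragraph{The hard edge matrix.}
By rotation invariance, every compression $U^T(g_j^T\Omega h_k)U'$ has the law of $(g_j^T\Omega h_k)_{j,k\le L}$. To identify this law, take a Gaussian design with $d=n+L$, and write the singular value decomposition as $\Z_1=\sum_is_ia_ib_i^T$. Then
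\[
U^T\Z_1^{-1}\Z_2=\sum_{i\le n}\frac1{\sqrt n\,s_i}\,(\sqrt n\,U^Tb_i)(\Z_2^Ta_i)^T .
\]
The singular values, the Haar basis $(b_i)$ and the standard Gaussian vectors $\Z_2^Ta_i$ are independent. Any fixed number of the vectors $\sqrt n\,U^Tb_i$ converge in law to independent standard Gaussian vectors. By Proposition~\ref{prop:edge}, the sum over $i>m$ has mean squared Frobenius norm at most $L^2/(m-1)$. So the whole sum converges in law to $(g_j^T\Omega h_k)_{j,k\le L}$. By the previous paragraph, its limit is also $\Gamma_1\Gamma_2^{-1}$. \qed

\subsection{Random matrix and Gaussian facts}

\begin{proposition}[Hard edge]\label{prop:edge}
Let $s_1\le\dots\le s_n$ be the singular values of an $n\times n$ standard Gaussian matrix. For each fixed $m$, the vector $(1/(\sqrt n\,s_i))_{i\le m}$ converges in law to a vector $(\omega_i)_{i\le m}$ with finite positive entries, and $\PP(1/\omega_1>t)=e^{-t-t^2/2}$ for $t\ge0$. For $m\ge2$, both $\E\sum_{i>m}1/(ns_i^2)$ and $\E\sum_{i>m}\omega_i^2$ are at most $1/(m-1)$.
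\end{proposition}

\begin{proof}
The convergence is Theorem~1 of \citet{RR} with $\beta=1$ and $a=0$, and the law of $\omega_1$ is due to \citet{Edelman}. Let $\Gamma$ be the matrix obtained by deleting $m$ rows. By interlacing, $\sum_{i>m}s_i^{-2}\le\Tr(\Gamma\Gamma^T)^{-1}$, and this inverse Wishart trace has mean $(n-m)/(m-1)$. Fatou's lemma gives the bound for the $\omega_i$.
\end{proof}

\begin{proposition}[\citealp{CW}]\label{prop:CW}
Let $\mathcal P$ be a nonzero polynomial of degree at most four in a standard Gaussian vector of any dimension. There is a universal constant $C$ such that, for all $\varepsilon>0$,
\[
\PP\big(|\mathcal P|\le\varepsilon\|\mathcal P\|_{L^2}\big)\le C\varepsilon^{1/4}.
\]
\end{proposition}

\end{document}
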